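# The Error of Local Solutions of Overdetermined Linear Systems in the $l_p$-Metric, $0<p<1$

Claude

*Autonomous unpublished manuscript*

We study how far from optimal the exchange algorithm of Owens and Sreedharan can stop. For systems of $n+k$ equations of rank $n\ge2$, with errors measured by $\sum|y_j|^p$, the worst ratio of the error of a local solution to the least error is $\gamma(p)^{k+o(k)}$. We prove that $\gamma(p)=2$ exactly when $p\le\log_2(4/3)$, and that $\gamma(p)\sim\sqrt{2/(1-p)}$ as $p\to1$, although the ratio is $1$ at $p=1$. If $r<n$ equations may be exchanged at once, the worst ratio is $r^{(1-p/2+o(1))k/r}$ as $r$ and $k/r$ tend to infinity.

## 1. Introduction

Let $Ax=b$ be an inconsistent real system of $m=n+k$ equations in $n$ unknowns, where $A$ has rank $n$. For $0<p<1$, put

$$\|y\|_p=\sum_j|y_j|^p,\qquad F(x)=\|b-Ax\|_p.$$

Owens and Sreedharan [9] proved that $F$ is minimized at one of finitely many corners. Their exchange algorithm moves to a better adjacent corner as long as there is one, and so ends at what they call a *local solution*. They showed by a figure that a local solution need not minimize $F$. Our subject is the following problem.

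(G) Given $n$, $k$ and $p$, how large can $F(x)/\min F$ be at a local solution $x$?

Denote the supremum by $G_1(n,k)$. We associate with (G) an extremal problem in one variable, and deduce that for $n\ge2$ the limit $\gamma(p)=\lim_kG_1(n,k)^{1/k}$ exists and does not depend on $n$. The exponent

$$p_0=\log_2(4/3)=0.415\ldots$$

is critical. For $p\le p_0$ and $n\ge2$,

$$2^{k-2+p}\le G_1(n,k)\le2^k-1,$$

whereas $\gamma(p)>2$ for $p>p_0$. We also find $\gamma(p)$ on an interval to the right of $p_0$, and its asymptotic behavior as $p\to1$. Section 6 treats the exchange of several equations at once. All lower bounds hold even for systems satisfying the Haar condition.

## 2. Basic Notions

Unless stated otherwise, $0<p<1$. We write $(\cdot\mid\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm, $e_i$ for the unit vectors, and $a_j$ for the rows of $A$. Let $\Sigma_r$ be the set of vectors in $\mathbb R^n$ with at most $r$ nonzero coordinates, and $\mathbb R^S$ the space of vectors supported on $S$. The triangle inequality for $\|\cdot\|_p$ gives, for any matrix $M$,

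$$\|Mx\|_p\le\|x\|_p\max_i\|Me_i\|_p.\tag{2.1}$$

**Definition 2.1.** Let $J(x)=\{j\mid(a_j\mid x)=b_j\}$. The point $x$ is a *corner* if the rows $a_j$, $j\in J(x)$, have rank $n$. Corners $x,y$ are *$r$-adjacent* if the rows $a_j$, $j\in J(x)\cap J(y)$, have rank at least $n-r$. A corner $x$ is an *$r$-local solution* if $F(x)\le F(y)$ for every corner $y$ that is $r$-adjacent to it. We let $G_r(n,k)$ be the supremum of $F(x)/\min F$ over all systems and all their $r$-local solutions.

The map $x\mapsto(b-Ax)/F(x)^{1/p}$ identifies our corners with those corner points of [9] at which the dual objective is positive. That objective is a constant multiple of $F(x)^{-1/p}$. Thus $r=1$ gives the local solutions of [9, Definition 7.3]. If $r\ge\min(n,k)$, any two corners are $r$-adjacent and $G_r=1$.

We shall use the fact that every minimizer of $F$ is a corner [9, Theorem 5.1]. Indeed, through any other point $x$ there is a line on which the equations in $J(x)$ remain satisfied, and on it $F$ is strictly concave near $x$.

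**Lemma 2.2.** *After an affine change of variables, a given $r$-local solution is the origin, and*

$$F(x)=\|x\|_p+\|d-Mx\|_p,\qquad F(x)\ge F(0)\quad(x\in\Sigma_r).\tag{2.2.1}$$

*Here $M$ is a $k\times n$ matrix, and $|M_{ji}|\le1$ whenever $d_j=0$. Conversely, if (2.2.1) holds and $d$ has no zero entry, then $0$ is an $r$-local solution. The converse also holds with a positive multiple of $\|x\|_p$ in place of $\|x\|_p$.*

*Proof.* Translate the solution to $0$. Among the rows indexed by $J(0)$, choose $n$ whose determinant is largest in absolute value, and use them as coordinates. Cramer's rule gives the bound on $M_{ji}$.

If $|S|\le r$, the minimum of $F$ on $\mathbb R^S$ is attained at a corner of the restricted system. This point also satisfies $x_i=0$ for $i\notin S$. It is therefore a corner of the full system, $r$-adjacent to $0$, and (2.2.1) follows.

If $d$ has no zero entry, every corner $r$-adjacent to $0$ lies in $\Sigma_r$. This proves the converse. Q.E.D.

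Our examples are built by adding equations at increasing distances from the origin.

**Lemma 2.3.** *Let $f(x)=\|d-Mx\|_p$ and $g_R(x)=\|Rd'-M'x\|_p$, where $d'$ has no zero entry, and put $f_\infty(x)=\|Mx\|_p$. Suppose that on $\Sigma_r$*

$$f(x)\ge f(0),\qquad f_\infty(x)+g_1(x)\ge g_1(0).$$

*Then, for each $\eta>0$ and all sufficiently large $R$,*

$$\eta\|x\|_p+f(x)+g_R(x)\ge f(0)+g_R(0)\qquad(x\in\Sigma_r).$$

*Proof.* By homogeneity, $f_\infty+g_R\ge g_R(0)$ on $\Sigma_r$. Also $f\ge f_\infty-f(0)$. This proves the assertion where $\eta\|x\|_p\ge2f(0)$.

The remaining points form a bounded set independent of $R$. There, for large $R$, the mean value theorem gives

$$|g_R(x)-g_R(0)|\le CR^{p-1}|x|\le\eta\|x\|_p,$$

and we use $f(x)\ge f(0)$. Q.E.D.

*Remark 2.4.* Every example used below for a lower bound on $G_r$ has the form in the converse part of Lemma 2.2. Add $2\eta\|x\|_p$ to $F$, and replace $M$ by a matrix $M'$ with $\|(M-M')x\|_p\le\eta\|x\|_p$ for all $x$. The new function $F'$ satisfies

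$$F'(0)=F(0),\qquad F(x)+\eta\|x\|_p\le F'(x)\le F(x)+3\eta\|x\|_p.$$

Since $d$ has no zero entry, almost every such $M'$ makes any $n+1$ rows of $(A,b)$ independent. This is the Haar condition of [9]. Letting $\eta\to0$, we see that our lower bounds hold for Haar systems, at corners strictly better than all other $r$-adjacent corners.

## 3. Problem (W)

Consider functions of one variable

$$f(t)=w_0|t|^p+\sum_jw_j|t-c_j|^p,$$

with positive *weights* $w_0,w_j$ and distinct nonzero *nodes* $c_j$. Call $f$ *admissible* if $f(t)\ge f(0)$ for all real $t$. Since minimizers are corners, it suffices to check this at the nodes. The *total weight* of $f$ is $w_0+\sum w_j$. We associate with (G) the problem

(W) Find the supremum $\Lambda_k$ of $(w_0+\sum w_j)/w_0$ over admissible functions with at most $k$ nodes.

Clearly $\Lambda_0=1$ and $\Lambda_1=2$. We shall see in Section 5 that every $\Lambda_k$ is finite.

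**Lemma 3.1.** $\Lambda_{k+l}\ge\Lambda_k\Lambda_l$. *In particular, $\Lambda_k\ge2^k$.*

*Proof.* Let $f$ and $|t|^p+g(t)$ be admissible, with weight $1$ at the origin, at most $k$ and $l$ nodes, and total weights $W$ and $W'$. Then $f_\infty(t)=W|t|^p$. Apply Lemma 2.3 with $n=r=1$ and $g_1=Wg$. We obtain an admissible function with at most $k+l$ nodes, weight $1+\eta$ at the origin, and total weight $WW'+\eta$. Let $\eta\to0$. Q.E.D.

**Theorem 3.2.** *For $n\ge2$ and $k\ge1$,*

$$2^{p-1}\Lambda_{k-1}\le G_1(n,k)\le\Lambda_k-1.$$

*Proof.* Put a local solution in the form of Lemma 2.2, and let $d$ have $l$ zero entries. Up to an additive constant, $t\mapsto F(te_i)$ is admissible. It has at most $k-l$ nodes, weight at most $1+l$ at the origin, and total weight $1+\|Me_i\|_p$. By Lemma 3.1,

$$1+\|Me_i\|_p\le(1+l)\Lambda_{k-l}\le\Lambda_k.$$

Hence, by (2.1), every $x$ satisfies

$$F(0)=\|d\|_p\le\|d-Mx\|_p+(\Lambda_k-1)\|x\|_p\le(\Lambda_k-1)F(x).$$

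For the lower bound, take an admissible function with $w_0=1$, at most $k-1$ nodes and total weight $W$. Set

$$f(x)=\|x\|_p+\sum_jw_j|x_1-x_2-c_j|^p,\qquad g_R(x)=W|x_1+x_2-2R|^p.$$

If there are fewer than $k-1$ nodes, add equations $0=1$ to $f$. Then $f\ge f(0)$ on $\Sigma_1$. Moreover, $f_\infty(te_i)=W|t|^p$ for $i=1,2$, so the triangle inequality gives $f_\infty+g_1\ge g_1(0)$ on $\Sigma_1$.

By Lemmas 2.2 and 2.3, the origin is a local solution for $F=\eta\|x\|_p+f+g_R$ when $R$ is large. But

$$F(0)\ge W(2R)^p,\qquad F(Re_1+Re_2)=2(1+\eta)R^p+f(0).$$

Let $R\to\infty$ and then $\eta\to0$. Q.E.D.

Lemma 3.1, Fekete's lemma and Theorem 3.2 now give, for every $n\ge2$,

$$\gamma(p):=\lim_{k\to\infty}G_1(n,k)^{1/k}=\lim_{k\to\infty}\Lambda_k^{1/k}=\sup_{k\ge1}\Lambda_k^{1/k}.\tag{3.2.1}$$

## 4. Definitions and Lemmas

We bound $\Lambda_k$ by removing nodes. Call $f$ *normalized* if $w_0=1$.

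**Definition 4.1.** An *$i$-reduction of cost $P$* of a normalized admissible function is an admissible function with the same total weight, at least $i$ fewer nodes, and weight at most $P$ at the origin.

Let $\lambda\ge1$. Suppose every normalized admissible function having a node has a $1$-reduction of cost $\lambda$ or a $2$-reduction of cost $\lambda^2$. Then $\Lambda_k\le\lambda^k$ for all $k$, by induction.

Since $|t-y|^p-|y|^p\le|t|^p$, moving the weight of a node $y$ to the origin preserves admissibility. The next lemma allows us instead to divide this weight between the origin and another node $c$, in the proportions $1-\vartheta$ and $\vartheta$. We call this *sweeping $y$ onto $0$ and $c$*. The lemma expresses the familiar positivity of the Green function of a symmetric stable process killed at two points. We give a direct proof.

**Lemma 4.2.** *Let $0,y,c$ be distinct real numbers, and put*

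$$\vartheta=\frac{|y|^p+|c|^p-|y-c|^p}{2|c|^p}.$$

*Then $0\le\vartheta\le1$, and for all real $t$,*

$$|t-y|^p-|y|^p\le(1-\vartheta)|t|^p+\vartheta\bigl(|t-c|^p-|c|^p\bigr).$$

*Proof.* The bounds on $\vartheta$ follow from the triangle inequality. Let $\psi(t)$ be the right side minus the left. Then $\psi(0)=\psi(c)=0$, and

$$\lim_{|t|\to\infty}\psi(t)=\tfrac12\bigl(|y|^p+|y-c|^p-|c|^p\bigr)\ge0.$$

If $\psi$ takes a negative value, it attains its minimum at some $t_0\notin\{0,c\}$. Also $t_0\ne y$, since $\psi(t)=\psi(y)-|t-y|^p+O(|t-y|)$ near $y$.

For $a\ne0$, the substitution $s=|a|/x$ gives

$$\int_0^\infty\frac{|a+s|^p+|a-s|^p-2|a|^p}{s^{2+p}}\,ds=\frac1{|a|}\int_0^\infty\bigl((x+1)^p+|x-1|^p-2x^p\bigr)\,dx=0.$$

The last equality holds because $(x+1)^{p+1}+(x-1)|x-1|^p-2x^{p+1}$ vanishes at $0$ and tends to $0$ at infinity. Consequently

$$\int_0^\infty\bigl(\psi(t_0+s)+\psi(t_0-s)-2\psi(t_0)\bigr)s^{-2-p}\,ds=0.$$

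The integrand is nonnegative, and is positive for large $s$. This is a contradiction. Q.E.D.

**Definition 4.3.** For $u,v>0$ with $u+v=1$, put $U=u^p$, $V=v^p$, and

$$\alpha^*=\frac{V(1+U-V)}{U+V-1},\qquad\beta^*=\frac{U(1+V-U)}{U+V-1},\qquad\theta=\frac{1+U-V}{2U},$$

$$L=L(u,p)=2+\frac{1-(U-V)^2}{U+V-1},\qquad\mu(p)=\left(\frac{4-2^p}{2-2^p}\right)^{1/2}.$$

Direct substitution shows that $|t|^p+\alpha^*|t+u|^p+\beta^*|t-v|^p$ has the same value at $-u$, $0$ and $v$, and that

$$1+\alpha^*+\beta^*=L,\qquad1+\theta\beta^*=L/2,\qquad L(\tfrac12,p)=\mu(p)^2.\tag{4.3.1}$$

In particular, $\Lambda_2\ge\mu(p)^2$. Notice that $\mu(p)>2$ if and only if $p>p_0$.

**Lemma 4.4.** *Let $f$ be normalized and admissible, with at least one node.*

(i) *If all nodes have the same sign, $f$ has a $1$-reduction of cost $2$.*

(ii) *Otherwise, rescale and renormalize so that the nearest nodes on the two sides of $0$ are $-u$ and $v$, with $u+v=1$. Their weights $\alpha$ and $\beta$ satisfy*

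$$\alpha(U-u)+\beta(V-v)\le vU+uV,\tag{4.4.1}$$

*or, equivalently,*

$$(\alpha-\alpha^*)(U-u)+(\beta-\beta^*)(V-v)\le0.\tag{4.4.2}$$

*After a reflection, if necessary, $\beta\le\beta^*$, and $f$ has a $1$-reduction of cost $L/2-\theta(\beta^*-\beta)$.*

*Proof.* (i) Let $c$ be the node nearest $0$, and $w$ its weight. Every other node is nearer to $c$ than to $0$, so $0\le f(c)-f(0)\le(1-w)|c|^p$. Thus $w\le1$, and we move $w$ to the origin.

(ii) Write $f=g+h$, where

$$g(t)=|t|^p+\alpha|t+u|^p+\beta|t-v|^p.\tag{4.4.3}$$

The function $h$ is concave on $[-u,v]$, so $vh(-u)+uh(v)\le h(0)$. Admissibility therefore gives

$$v\bigl(g(-u)-g(0)\bigr)+u\bigl(g(v)-g(0)\bigr)\ge0.$$

Here

$$g(-u)-g(0)=U-\alpha U+\beta(1-V),\qquad g(v)-g(0)=V+\alpha(1-U)-\beta V,$$

and (4.4.1) follows. Both differences vanish at $(\alpha^*,\beta^*)$, which gives (4.4.2).

Since $U>u$ and $V>v$, either $\alpha\le\alpha^*$ or $\beta\le\beta^*$. Reflection interchanges the two cases. Sweeping $v$ onto $0$ and $-u$ now leaves weight $1+\theta\beta$ at the origin, and we apply (4.3.1). Q.E.D.

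**Lemma 4.5.** (i) *If $p\le p_0$, then $L(u,p)\le4$ for all $u$.*

(ii) *As $p\downarrow p_0$, the set $\{u\mid L(u,p)>4\}$ shrinks to the point $\frac12$. For $p$ sufficiently near $p_0$, on this set*

$$L(u,p)\le\mu(p)^2-C_1(u-v)^2,$$

*where $C_1>0$ is an absolute constant.*

*Proof.* We have $\frac25<p_0<\frac12$, so we may assume that $q=1/p>2$. With $\sigma=\sqrt{1-U}$ and $\tau=\sqrt{1-V}$,

$$L-4=\frac{\bigl((\sigma+\tau)^2-1\bigr)\bigl(1-(\sigma-\tau)^2\bigr)}{U+V-1}.$$

Thus $L>4$ if and only if $\tau>1-\sigma$. Since $(1-\sigma^2)^q+(1-\tau^2)^q=1$, this is equivalent to $\Phi_q(\sigma)>1$, where

$$\Phi_q(\sigma)=(1-\sigma^2)^q+\bigl(1-(1-\sigma)^2\bigr)^q.$$

The function $\Phi_q$ is symmetric about $\frac12$. Its derivative has the sign of

$$H(\sigma)=(q-2)\log\frac{\sigma}{1-\sigma}+(q-1)\log\frac{2-\sigma}{1+\sigma}.$$

In turn, $H'$ has the sign of $2(q-2)-(2q-1)\sigma(1-\sigma)$, which decreases on $(0,\frac12)$. As $H(0+)=-\infty$ and $H(\frac12)=0$, the function $\Phi_q$ on $[0,\frac12]$ either decreases strictly, or first decreases and then increases strictly. Its end values are $1$ and $2(3/4)^q$. The latter is at most $1$ when $p\le p_0$. This proves (i).

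Fix $\sigma_0\in(0,\frac12)$. We have $\Phi_q(\sigma_0)<1$ at $p=p_0$, and hence for nearby $p$. By the shape of $\Phi_q$, the inequality $L>4$ then forces $\sigma_0<\sigma<1-\sigma_0$. So $\sigma\to\frac12$ and $u=(1-\sigma^2)^q\to\frac12$, uniformly on the set in (ii).

Finally, $L$ is an even function of $u-v$, and Taylor expansion gives

$$L(u,p_0)=4-\tfrac32p_0(5p_0-2)(u-v)^2+O\bigl((u-v)^4\bigr).$$

Thus $\partial^2L/\partial u^2$ is bounded above by a negative constant near $(\frac12,p_0)$. This proves the last assertion. Q.E.D.

## 5. Main Theorems

We first locate the critical exponent.

**Theorem 5.1.** *If $0<p\le p_0$, then $\Lambda_k=2^k$ for all $k$, and*

$$2^{k-2+p}\le G_1(n,k)\le2^k-1\qquad(n\ge2,\ k\ge1).$$

*In particular, $\gamma(p)=2$. If $p_0<p<1$, then $\gamma(p)\ge\mu(p)>2$.*

*Proof.* For $p\le p_0$, Lemmas 4.4 and 4.5(i) always supply a $1$-reduction of cost $2$. Hence $\Lambda_k\le2^k$, and equality holds by Lemma 3.1. Now apply Theorem 3.2. The last assertion follows from $\Lambda_2\ge\mu(p)^2$ and (3.2.1). Q.E.D.

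Just beyond $p_0$, the lower bound is exact.

**Theorem 5.2.** *There is $p_1>p_0$ such that, for $p_0<p\le p_1$,*

$$\gamma(p)=\left(\frac{4-2^p}{2-2^p}\right)^{1/2}.$$

*Proof.* Write $\mu=\mu(p)$. Let $f$ be normalized and admissible, with at least one node and no $1$-reduction of cost $\mu$. It suffices to find a $2$-reduction of cost $\mu^2$. Below, limits are taken as $p\downarrow p_0$ and are uniform in $f$, and the $C_i$ are positive absolute constants.

We are in case (ii) of Lemma 4.4. Put

$$\delta=\alpha-\alpha^*,\qquad\delta'=\beta^*-\beta\ge0,\qquad W=1+\alpha+\beta=L+\delta-\delta'.$$

By assumption, $2<\mu<L/2-\theta\delta'$. Lemma 4.5(ii) gives $u\to\frac12$. Hence $L\to4$, $\theta\to\frac23$, $\delta'\to0$ and $\beta\to\frac32$.

If $\delta\le0$, then $W\le L\le\mu^2$, and we move both $\alpha$ and $\beta$ to the origin. Suppose that $\delta>0$. By (4.4.2), $\delta'\ge\delta(U-u)/(V-v)$, where $U-u$ and $V-v$ both tend to $\frac14$. Thus $\delta\to0$, and

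$$W\le\mu^2-C_1(u-v)^2+C_2\delta|u-v|\le\mu^2+C_3\delta^2.\tag{5.2.1}$$

With $g$ and $h$ as in (4.4.3),

$$h(-u)-h(0)\ge g(0)-g(-u)=\delta U+\delta'(1-V)\ge\delta u.$$

Therefore $h$ has a positive node, since otherwise it would be nondecreasing on $[-u,0]$. Let $c>v$ be the least such node. Concavity of $h$ on $[-u,c]$ gives $h(c)-h(0)\le-\delta c$. Consequently

$$\delta c\le g(c)-g(0)\le Wc^p.$$

Since $p\le\frac12$ and $\delta\le W$, it follows that $c^{-p}\ge(\delta/W)^{p/(1-p)}\ge\delta/W$.

Move $\alpha$ to the origin, and sweep $v$ onto $0$ and $c$. The weight sent to $c$ is at least $\beta V/(2c^p)\ge C_4\delta$. By (5.2.1), the new weight at the origin is at most $\mu^2+C_3\delta^2-C_4\delta$. This is at most $\mu^2$ when $p$ is near $p_0$. Q.E.D.

**Theorem 5.3.** *For every $0<p<1$,*

$$\gamma(p)\le\frac12+\left(\frac94+\frac2{1-p}\right)^{1/2}.\tag{5.3.1}$$

*Moreover, $\gamma(p)\sim\sqrt{2/(1-p)}$ as $p\to1$.*

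*Proof.* Put $\epsilon=1-p$, and let $\Gamma>2$ be the right side of (5.3.1). Then $(\Gamma+1)(\Gamma-2)=2/\epsilon$.

For the upper bound we need only consider case (ii) of Lemma 4.4. This time we reflect so that $v\le u$, which does not affect the validity of (4.4.1). Put $y=u^{-\epsilon}$, $z=v^{-\epsilon}$ and $\zeta=z/y\ge1$. Dividing (4.4.1) by $uv$ gives

$$\alpha\frac{y-1}{v}+\beta\frac{z-1}{u}\le y+z.$$

Since $u^\epsilon\le1-\epsilon v$, we have $y-1\ge\epsilon vy$. Similarly, $z-1\ge\epsilon uz$. Also $(z-1)/u\ge z-y$. Hence

$$\alpha+\beta\le\frac{1+\zeta}{\epsilon},\qquad\beta(\zeta-1)\le\zeta+1.$$

If $\zeta\ge\Gamma/(\Gamma-2)$, then $1+\beta\le2\zeta/(\zeta-1)\le\Gamma$, and we move $\beta$ to the origin. Otherwise

$$1+\alpha+\beta\le1+\frac{2(\Gamma-1)}{\epsilon(\Gamma-2)}=\Gamma^2,$$

and we move both weights. Thus $\Lambda_k\le\Gamma^k$, which proves (5.3.1).

For the lower bound, fix $0<\lambda<2$, let $\epsilon$ be small, and put

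$$R=\epsilon^{-2},\qquad\rho=(\lambda/\epsilon)^{1/2}.$$

For $k\ge2$, take nodes $c_j=(-R)^j$, $1\le j\le k$. Take weights $w_0=2$, $w_j=\rho^j$ for $1\le j<k$, and

$$w_k=\sum_{l=1}^{k-1}(-1)^{l-1}\rho^{k-l}R^{\epsilon l}.$$

Since $R^\epsilon=1+O(\epsilon\log(1/\epsilon))<\rho$, we have $0<w_k<\rho^k$. The choice of $w_k$ makes $\sum_{j\ge1}w_j|c_j|^{-\epsilon}\operatorname{sgn}c_j=0$. Therefore, for $t\ne0$,

$$\frac{f(t)-f(0)}{|t|^p}=2+\sum_{j=1}^kw_jE(c_j/t),\tag{5.3.2}$$

where

$$E(x)=|1-x|^p-|x|^p+p|x|^{-\epsilon}\operatorname{sgn}x.$$

We have $E(1)=-\epsilon$, and

$$\begin{aligned}E(x)&\ge1+p-2x^p&&(0<x<1),\\E(x)&\ge1-|x|^p-|x|^{-\epsilon}&&(-1<x<0),\\0\ge E(x)&\ge-\epsilon/|x|&&(|x|\ge2).\end{aligned}$$

The last line follows from Taylor's formula. The first two imply $E(x)\ge-|x|^{-\epsilon}$ for $0<|x|<1$.

Set $t=c_i$ in (5.3.2). As $E(c_k/c_i)\le0$, replacing $w_k$ by $\rho^k$ does not increase the sum. After division by $\rho^i$, the terms are bounded as follows, uniformly in $i$ and $k$.

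1. The term $j=i$ is $-\epsilon$.
2. The terms $j>i$ contribute at least $-\epsilon\sum_{l\ge1}(\rho/R)^l=-o(\epsilon)$.
3. The term $j=i-1$, if present, is at least $-(R^{-p}+R^\epsilon-1)/\rho=-o(\epsilon)$.
4. The terms $j\le i-3$ contribute at least $-\sum_{l\ge3}(R^\epsilon/\rho)^l=-o(\epsilon)$.
5. If $i\ge3$, the term $j=i-2$ is at least $(1+p-2R^{-2p})\rho^{-2}=(2-o(1))\epsilon/\lambda$. If $i\le2$, the constant term supplies $2\rho^{-i}\ge2\epsilon/\lambda$ instead.

The total is at least $(2/\lambda-1-o(1))\epsilon>0$. So for all small $\epsilon$, the function $f$ is admissible for every $k\ge2$. Hence $\Lambda_k\ge\rho^{k-1}/2$ and $\gamma(p)\ge\sqrt{\lambda/(1-p)}$. Since $\lambda<2$ was arbitrary, the theorem follows. Q.E.D.

Our argument does not give a numerical value for $p_1$, and we have no closed formula for $\gamma(p)$ beyond it. For example, at $p=\frac12$ we know that $\sqrt{3+\sqrt2}\le\gamma(\frac12)\le3$.

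The interpolation property of best $l_p$-approximations goes back to Motzkin and Walsh [8]. Ge, Jiang and Ye [3] proved that $l_p$-minimization under linear constraints is strongly NP-hard, and that every basic feasible solution is a local minimum in the topological sense. The local solutions of [9] satisfy the stronger requirement of being best along whole lines. We know of no earlier estimate of their worst error.

Problem (W) has a relative in potential theory. Weights that make $f$ take one value at $0$ and at all the nodes are proportional to the equilibrium measure of these points for the kernel $|t-c|^p$; see [12] for equilibrium measures of finite sets for Lévy processes. The least positive harmonic measure of a point in a set of given size has been studied on lattices by Cai, Kozma, Procaccia and Zhang [1], and by Cai, Procaccia and Zhang [2]. The strategy of removing a point at bounded cost appears in [1]. The observation that a distant point approximately halves harmonic measure, which corresponds to $\Lambda_k\ge2^k$, is in Lawler [6, Section 2.5]. Our proofs do not depend on these lattice results.

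## 6. Multiple Exchanges

We now determine how much is gained by examining all $r$-adjacent corners. Put

$$\kappa=\frac2{2-2^p},\qquad Q=\bigl(e\kappa r^{1-p/2}\bigr)^{k/r},$$

and denote the rows of $M$ by $M_j$.

**Lemma 6.1.** *Let an $r$-local solution have the form of Lemma 2.2, and let $|S|=r$. The rows of $M$ can be ordered so that, for all $j$ and all $x\in\mathbb R^S$,*

$$|(M_j\mid x)|^p\le\kappa N_j(x),\qquad N_j(x)=\|x\|_p+\sum_{i<j}|(M_i\mid x)|^p.$$

*Proof.* List first the rows with $d_j=0$. They satisfy the inequality because their entries are at most $1$ in absolute value.

Suppose that $j-1$ rows, including all of these, have been listed. Maximize $|(M_i\mid x)/d_i|$ over the remaining rows and over $x\in\mathbb R^S$ with $N_j(x)=1$. If the maximum is zero, any order of the remaining rows will do. Otherwise give a maximizing row the index $j$, and rescale the maximizing $x$ so that $(M_j\mid x)=d_j$.

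Every later row satisfies $|(M_i\mid x)|\le|d_i|$. By concavity, its contribution to $F(x)+F(-x)-2F(0)$ is nonpositive. Estimating the earlier rows by the triangle inequality, we get

$$0\le F(x)+F(-x)-2F(0)\le2N_j(x)-(2-2^p)|(M_j\mid x)|^p.$$

This is the required inequality at a point maximizing $|(M_j\mid x)|^p/N_j(x)$. It therefore holds on all of $\mathbb R^S$. Q.E.D.

The next proof uses the extremal position introduced by Lewis [7]; for $p<1$, see Schechtman and Zvavitch [11].

**Lemma 6.2.** *Let $u_1,\dots,u_{r+k}\in\mathbb R^r$, with $u_i=e_i$ for $i\le r$. Suppose that*

$$|(u_j\mid x)|^p\le\kappa\sum_{i<j}|(u_i\mid x)|^p\qquad(j>r,\ x\in\mathbb R^r).$$

*Then any $r$ of these vectors have determinant at most $Q^{r/p}$ in absolute value.*

*Proof.* For $j\ge r$, let

$$\Psi_j=\min_{\det T=1}\sum_{i\le j}|Tu_i|^p.$$

The minimum is attained because the unit vectors are included, and $\Psi_r\le r$.

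Fix $j<r+k$, take a minimizing $T$, and put $v_i=Tu_i$. Replace $T$ by $\exp(tH)T$, with $H$ symmetric of trace zero, and differentiate at $t=0$. Omitting zero vectors, we find

$$\sum_{i\le j}|v_i|^{p-2}v_iv_i^T=(\Psi_j/r)I.$$

For a unit vector $\omega$, Hölder's inequality gives

$$\sum_{i\le j}|(v_i\mid\omega)|^p\le\Bigl(\sum_{i\le j}|v_i|^{p-2}(v_i\mid\omega)^2\Bigr)^{p/2}\Psi_j^{1-p/2}=r^{-p/2}\Psi_j.$$

Choose $\omega$ with $v_{j+1}=|v_{j+1}|\omega$. The hypothesis, applied to $x=T^T\omega$, yields $|v_{j+1}|^p\le\kappa r^{-p/2}\Psi_j$.

Define $\tau<1$ by $\tau^{-p}=\kappa r^{1-p/2}$. Follow $T$ by the map that multiplies $\omega$ by $\tau$ and fixes $\omega^\perp$, and then multiply by $\tau^{-1/r}$. The determinant is again $1$, so

$$\Psi_{j+1}\le\tau^{-p/r}\Bigl(1+\frac1r\Bigr)\Psi_j\le\bigl(e\kappa r^{1-p/2}\bigr)^{1/r}\Psi_j.$$

Thus $\Psi_{r+k}\le rQ$. By Hadamard's inequality and the inequality of the means, each determinant $\Delta$ in question satisfies $|\Delta|^{p/r}\le\Psi_{r+k}/r\le Q$. Q.E.D.

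**Lemma 6.3.** *Let $\ell_1,\dots,\ell_k$ be linear forms on $\mathbb R^n$ such that*

$$|\ell_j(x)|^p\le\|x\|_p+\sum_{i<j}|\ell_i(x)|^p\qquad(1\le j\le k,\ x\in\Sigma_r).\tag{6.3.1}$$

*If $\xi\ne0$ and $\ell_j(\xi)=0$ for all $j<k$, then $G_r(n,k)\ge|\ell_k(\xi)|^p/\|\xi\|_p$.*

*Proof.* Assume $\ell_k(\xi)\ne0$. Start from $\|x\|_p$ and apply Lemma 2.3 successively with $g_R(x)=|R-\ell_j(x)|^p$. Its hypothesis follows from (6.3.1) and the inequality $|\ell_j|^p+|1-\ell_j|^p\ge1$. For any $\eta>0$ we obtain

$$F(x)=(1+\eta)\|x\|_p+\sum_{j=1}^k|R_j-\ell_j(x)|^p,$$

for which $0$ is an $r$-local solution. Here $R_k$ may be arbitrarily large while the other $R_j$ stay fixed. Now $F(0)\ge R_k^p$, whereas

$$F\bigl(R_k\xi/\ell_k(\xi)\bigr)=(1+\eta)R_k^p\,\frac{\|\xi\|_p}{|\ell_k(\xi)|^p}+O(1).$$

Let $R_k\to\infty$ and then $\eta\to0$. Q.E.D.

We need one outside result, Kashin's theorem [5]; see also [10, Chapter 6].

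> For each $\eta>0$ there is $c_\eta>0$ with the following property. For every $r\ge1$ and $N=\lceil(1+\eta)r\rceil$, some $r$-dimensional subspace of $\mathbb R^N$ consists of vectors $z$ satisfying $\sum|z_i|\ge c_\eta\sqrt N\,|z|$.

**Theorem 6.4.** *Let $1\le r<n$ and $k\ge1$. Then*

(i) $G_r(n,k)\le k\bigl(e\kappa r^{1-p/2}\bigr)^{k/r}$;

(ii) $G_r(n,k)\ge2^{\lfloor(k-1)/r\rfloor}/(r+1)$;

(iii) *for each $\eta>0$, with $c=c_\eta^{2-p}$ and $N=\lceil(1+\eta)r\rceil$,*

$$G_r(n,k)\ge\frac1{2r^2}\bigl(c\,r^{1-p/2}\bigr)^{\lfloor(k-1)/N\rfloor}.$$

*Proof.* (i) We may assume $r<k$. Use the form of Lemma 2.2. Let $\Delta_s$ be the largest absolute value of an $s\times s$ minor of $M$, with $\Delta_0=1$. Lemmas 6.1 and 6.2, applied to each set of $r$ columns, give $\Delta_r\le Q^{r/p}$.

Let $s\ge0$ be the least integer with $\Delta_{s+1}\le Q^{(s+1)/p}$. Then $s<r$, $\Delta_s\ge Q^{s/p}$, and $\Delta_{s+1}/\Delta_s\le Q^{1/p}$.

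We now use a submatrix of maximal volume, as in Goreinov and Tyrtyshnikov [4]. Choose row and column sets $I,S$ of size $s$ whose minor has absolute value $\Delta_s$. Given $x\in\mathbb R^n$, let $y\in\mathbb R^S$ be the vector for which $My$ and $Mx$ agree in the coordinates $I$. If $s=0$, take $y=0$.

By Cramer's rule, the matrix of $x\mapsto y$ has entries at most $1$ in absolute value. The matrix of $x\mapsto M(x-y)$ vanishes in the rows $I$ and the columns $S$. Its other entries form a Schur complement, and each is, up to sign, a minor of order $s+1$ divided by $\Delta_s$. So (2.1) gives

$$\|y\|_p\le s\|x\|_p,\qquad\|M(x-y)\|_p\le(k-s)Q\|x\|_p.$$

Since $y\in\Sigma_r$ and $Q\ge1$,

$$F(0)\le F(y)\le\bigl(s+(k-s)Q\bigr)\|x\|_p+\|d-Mx\|_p\le kQF(x).$$

(ii) For $x\in\mathbb R^n$, now define $y\in\mathbb R^r$ by $y_i=x_i-x_{r+1}$. This vector vanishes at $\xi=e_1+\dots+e_{r+1}$, and $\|\xi\|_p=r+1$. For $x\in\Sigma_r$,

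$$x_{r+1}=0\quad\text{or}\quad x_{r+1}=-y_i\ \text{ for some }i\le r.\tag{6.4.1}$$

Put $\nu=\lfloor(k-1)/r\rfloor$. List the forms $2^{l/p}y_i$, $1\le i\le r$, in blocks $l=0,\dots,\nu-1$. Add zero forms until there are $k-1$, and finish with $\ell_k(x)=2^{\nu/p}x_{r+1}$. We have

$$2^l|y_i|^p\le\|x\|_p+(1+2+\dots+2^{l-1})|y_i|^p.$$

Together with (6.4.1), this verifies (6.3.1). Lemma 6.3 gives (ii).

(iii) Hölder's inequality gives $\bigl(\sum|z_i|\bigr)^{2-p}\le\|z\|_p\,|z|^{2-2p}$. Hence, on Kashin's subspace,

$$\|z\|_p\ge c\,r^{1-p/2}|z|^p.$$

Take an $N\times r$ matrix whose columns are an orthonormal basis of that subspace. Its rows $h_i$ satisfy

$$|h_i|\le1,\qquad\sum_{i=1}^N|(h_i\mid y)|^p\ge c\,r^{1-p/2}|y|^p\quad(y\in\mathbb R^r).\tag{6.4.2}$$

Keep $y$ and $\xi$ as in (ii). Put $\nu=\lfloor(k-1)/N\rfloor$, and define $\lambda_l>0$ by

$$\lambda_l^p=r^{-p/2}\bigl(c\,r^{1-p/2}\bigr)^l.$$

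List the forms $\lambda_l(h_i\mid y)$, $1\le i\le N$, in blocks $l=0,\dots,\nu-1$. Add zero forms as before, and finish with $\ell_k(x)=\lambda_\nu x_{r+1}$.

Since $|y|\le\sqrt r\sum|x_i|$, we have $\lambda_0^p|y|^p\le\|x\|_p$. For $1\le l\le\nu$, (6.4.2) shows that $\lambda_l^p|y|^p$ is at most the sum of the $p$th powers of the absolute values of the forms in block $l-1$. Each form in block $l$ is at most $\lambda_l|y|$ in absolute value. By (6.4.1), $|\ell_k(x)|\le\lambda_\nu|y|$ on $\Sigma_r$. Thus (6.3.1) holds, and Lemma 6.3 gives $G_r\ge\lambda_\nu^p/(r+1)$, which implies (iii). Q.E.D.

**Corollary 6.5.** *Fix $0<p<1$. As $r\to\infty$ and $k/r\to\infty$,*

$$\log G_r(n,k)\sim\Bigl(1-\frac p2\Bigr)\frac kr\log r,$$

*uniformly in $n>r$. Along any sequence with $k\to\infty$ and $n>r$, the quantity $G_r(n,k)$ is bounded by a fixed power of $k$ if and only if $k/r$ is bounded.*

*Proof.* The first assertion follows from (i) and (iii), since $\log k=o((k/r)\log r)$ and $\eta$ is arbitrary.

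If $k/r$ is bounded, use (i) when $r<k$, and $G_r=1$ otherwise. If $k/r$ is unbounded, pass to a subsequence on which $k/r\to\infty$ and $r$ either is bounded or tends to infinity. Then $\log G_r/\log k\to\infty$, by (ii) in the first case and by the first assertion in the second. Q.E.D.

In particular, for fixed $n\ge2$ the worst ratio remains exponential in $k$ even when all but one of the $n$ interpolated equations may be exchanged at once.

## 7. The $l_1$-Case

For $p=1$, convexity makes every local solution a minimizer [9, Section 8], so $G_1(n,k)=1$. Theorem 5.3 shows that the growth rate nevertheless tends to infinity as $p$ approaches $1$ from below.

The $l_1$ problem also provides a safe starting point. Let $x^1$ be a corner minimizing the $l_1$ error, and let $x^*$ minimize $F$. At most $k$ residuals of $x^1$ are nonzero, so the standard comparison of norms gives

$$F(x^1)\le k^{1-p}\|b-Ax^1\|_1^p\le k^{1-p}\|b-Ax^*\|_1^p\le k^{1-p}F(x^*).$$

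Improving exchanges preserve this bound. Thus the exponential ratios found above measure what local optimality alone guarantees, and they cannot occur when the algorithm is started at $x^1$.

## References

1. Z. Cai, G. Kozma, E. B. Procaccia and Y. Zhang, Vertex-removal stability and the least positive value of harmonic measures, arXiv:2311.03670.
2. Z. Cai, E. B. Procaccia and Y. Zhang, Minimal harmonic measure on 2D lattices, arXiv:2409.00450.
3. D. Ge, X. Jiang and Y. Ye, A note on the complexity of $L_p$ minimization, *Math. Programming* **129** (2011), 285–299.
4. S. A. Goreinov and E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, *Contemp. Math.* **280** (2001), 47–51.
5. B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* **41** (1977), 334–351.
6. G. F. Lawler, "Intersections of Random Walks," Birkhäuser, Boston, 1991.
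7. D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.* **63** (1978), 207–212.
8. T. S. Motzkin and J. L. Walsh, Least $p$th power polynomials on a real finite point set, *Trans. Amer. Math. Soc.* **78** (1955), 67–81.
9. R. W. Owens and V. P. Sreedharan, Algorithms for solving overdetermined systems of linear equations in the $l_p$-metric, $0<p<1$, *J. Approximation Theory* **24** (1978), 1–17.
10. G. Pisier, "The Volume of Convex Bodies and Banach Space Geometry," Cambridge Univ. Press, Cambridge, 1989.
11. G. Schechtman and A. Zvavitch, Embedding subspaces of $L_p$ into $l_p^N$, $0<p<1$, *Math. Nachr.* **227** (2001), 133–142.
12. M. Zhao, On several properties of equilibrium measures for Lévy processes, arXiv:2612.03179.
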